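# On Serving an Additional User at No Extra Load in Coded Caching with Heterogeneous Distortion Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Zewail, and Yener have designed coded caching schemes for unequal distortion requirements by a linear program over uncoded placement and XOR delivery. This paper determines the cost of these restrictions in the following setting. A server has $K-1$ users whose caches are small, in an explicit sense, and ordered like their target rates. A further user, whose target rate is at least as large as theirs, must be served with no increase in the delivery load. For large libraries, we find the minimum cache size of this user over all caching schemes. It is attained by caching XORs of two bits of the same file. If the first $K-1$ users have $L$ distortion levels, the linear program needs at most $2-1/L$ times this cache size. As $K$ grows, this factor is sharp, even for arbitrary uncoded placement of the layers with arbitrary delivery. The program is also suboptimal among linear delivery schemes with uncoded placement. In a four-user system, it gives load $62/5$, the best uncoded placement gives $61/5$, and the large-library optimum is $12$.

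## I. Introduction

Devices that stream from a common server differ both in their storage and in the quality they can display. Coded caching [1] fills their caches before the demands are known, so that one transmission can later serve several users. Reference [2] has combined it with successive refinement, where a user with a stricter distortion requirement requests more layers of its file. Ibrahim, Zewail, and Yener [3] have optimized placement and delivery jointly over the layers. For fixed cache sizes, their scheme is the solution of a linear program, called O2, which is presented as the optimum under uncoded placement and linear delivery.

The program O2 imposes two restrictions. The caches hold uncoded bits, and each signal is an XOR from which every intended user removes the interference using its cache alone. Earlier results suggest that these restrictions cost little for large libraries. For equal distortions, reference [4] has proved that the corresponding program is optimal under uncoded placement for three users, and for small or large total memory. It has also observed numerically that the program meets the uncoded placement bound. References [2], [5] have solved the two-user problem. References [5], [6] have shown that coding across files helps with unequal caches, but this gain vanishes as the library grows [6, Remark 1]. Coding within a file and combining several signals at a receiver have been used in other models, such as those with offline users [7] or restricted demand sets [8].

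In this work, we measure the cost of the two restrictions by the cache size needed to admit one more user at no extra load. We assume that the existing users have small caches ordered like their target rates, see (1), and that the new user has the largest target rate. Our results are as follows.

- We determine the minimum cache size for any number of users, as the number of files grows (Theorem 1). The converse allows arbitrary codes, including codes that do not use layers.
- With $L$ distortion levels among the existing users, the worst-case ratio of the cache size needed by O2 to this minimum is exactly $2-1/L$. The same holds for uncoded placement of the layers with arbitrary delivery (Theorem 2).
- With two distortion levels, O2 can need almost $3/2$ times the cache size that suffices for uncoded placement and linear delivery (Theorem 3). Thus, O2 does not cover all linear delivery schemes.

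We also compute three distinct optimal loads in a four-user system (Theorem 4). All results concern fixed cache sizes, not the total memory budget that is also studied in [3].

Our scheme builds on the pairwise delivery of [1] and [4, Theorem 2]. The general converse starts from the successive decoding argument of [9, Lemma 2], which has been applied to unequal caches in [4]. For uncoded placement, we use the acyclic bound of [10], [11]. The two-signal code for a cycle of three users is standard in index coding [12].

*Notation:* We write $[K]=\{1,\dots,K\}$ and $(x)^+=\max\{x,0\}$. The symbol $\oplus$ denotes XOR, and $Z_{\mathcal U}=(Z_k)_{k\in\mathcal U}$.

## II. System Model

A server with $N\ge K$ independent files $W_1,\dots,W_N$ is connected to $K\ge2$ users by an error-free multicast link. Each file consists of $F$ i.i.d. uniform samples from $\mathbb F_q$. User $k$ has Hamming distortion requirement $D_k$ and target rate $r_k=\rho(D_k)$, where $\rho$ is the rate-distortion function and $r_1\le\dots\le r_K$. Its cache $Z_k$ holds $(Nm_k+o(1))F$ bits. All our bounds are homogeneous in the rates and cache sizes. Numerical values are given in a unit small enough that $r_K\le\log q$.

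**Definition 1.** In a general scheme, the caches are arbitrary functions of the library. For each demand vector $(d_1,\dots,d_K)$, the server sends a function of the library with $(R+o(1))F$ bits. User $k$ must reproduce $W_{d_k}$ with expected distortion at most $D_k+o(1)$ as $F\to\infty$. The infimum of the achievable loads $R$ is $R_N^*$.

By successive refinability [13], each file has a description with $(r_K+o(1))F$ bits whose first $(r_k+o(1))F$ bits achieve $D_k$. We write $W[p]$ for the bit in position $p$ of the description of $W$, and omit the $o(F)$ terms.

**Definition 2.** Under *uncoded placement*, each cache stores a subset of the description bits, and user $k$ must decode the first $r_kF$ description bits of $W_{d_k}$. The subsets and the delivery are arbitrary. The minimum load is $R_N^{\rm u}$.

In an *XOR scheme*, user $k$ stores the same positions of every file, all among the first $r_kF$. Each transmitted bit serves a set of users $\mathcal T$. It is the XOR of one requested bit for each $k\in\mathcal T$, which is cached by all users in $\mathcal T\setminus\{k\}$. Every missing bit is delivered in this way. The minimum load $R^\oplus$ is the value of O2 in [3], and does not depend on $N$.

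We have $R_N^*\le R_N^{\rm u}\le R^\oplus$. Let $n=K-1$, and call users $1,\dots,n$ the *primary users*. Throughout, we assume
$$
m_1\le\dots\le m_n,\qquad \ell_i\triangleq r_i-\sum_{j=1}^n\min\{m_i,m_j\}\ge0,\quad i\in[n]. \tag{1}
$$
For equal rates, the second condition is the small memory condition $\sum_{j\le n}m_j\le r_1$ of [4]. For $\mathcal U\subset[n]$, let
$$
f(\mathcal U)=\sum_{i\in\mathcal U}\Big(r_i-\sum_{j\in\mathcal U\cap[i]}m_j\Big),\qquad R_0=f([n]).
$$
We will see that $R_0$ is the optimal large-library load of the primary users alone. Each user $i$ contributes $r_i-m_i$ to $f$, and each pair $i<j$ contributes $-m_i$. Hence, for $\mathcal J\subset[n]$,
$$
R_0-f([n]\setminus\mathcal J)=\sum_{i\in\mathcal J}\ell_i+\sum_{i,j\in\mathcal J:\ i<j}m_i. \tag{2}
$$
Finally, let $x_i=\min\{m_i,\ell_i\}$, $\delta_i=m_i-x_i=(m_i-\ell_i)^+$, and
$$
m^*\triangleq r_K-\sum_{i=1}^n x_i=(r_K-r_n)+\ell_n+\sum_{i=1}^n\delta_i. \tag{3}
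$$

**Definition 3.** Given the rates and the primary cache sizes, let
$$
m_N^{\rm u}=\inf\{m_K:R_N^{\rm u}\le R_0\},\qquad m^\oplus=\inf\{m_K:R^\oplus\le R_0\}.
$$

## III. A Coded Placement Scheme

In this section, we achieve load $R_0$ with $m_K=m^*$, for every $N$. We count bits per file. That is, we multiply all parameters by $F$, round the rates up, and round the primary cache sizes down. This preserves (1) and changes all quantities by $O(1)$ bits. We set $r_0=m_0=x_0=0$.

### A. Placement Phase

We label the positions using a stack, which is initially empty. Step $i\in[n]$ has two parts.

1. Push the positions $r_{i-1}+1,\dots,r_i$.
2. For each $j\in\{i,\dots,n\}$ and each $s\in\{m_{i-1}+1,\dots,m_i\}$, pop one position and call it $b_{j,s}$.

After step $i$, the stack has height $\ell_i\ge0$. Let $u_{i,s}$ be the position at height $s$ at that time. The following properties are immediate.

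- **P1.** The positions $1,\dots,r_i$ are exactly the $b_{j,s}$ with $s\le\min\{m_i,m_j\}$ and the $u_{i,s}$ with $s\le\ell_i$.
- **P2.** Let $e\ge2$ and $s\le\ell_{e-1}$. If $s\le\ell_e$, then $u_{e,s}=u_{e-1,s}$. Otherwise, $u_{e-1,s}$ is popped in step $e$, so it equals some $b_{j,s'}$ with $s'>m_{e-1}$.

Primary user $j$ caches the *block* $\mathcal B_j=\{b_{j,s}:s\le m_j\}$ of every file. For every file $W$, user $K$ caches all positions outside the blocks. It also caches, for each $e\in[n]$ and $\ell_e<s\le m_e$, the bit
$$
C_{e,s}(W)=\begin{cases}W[b_{e,s}]\oplus W[u_{e-1,s}],& s\le x_{e-1},\\ W[b_{e,s}],& s>x_{e-1}.\end{cases} \tag{4}
$$
In total, user $K$ stores $r_K-\sum_{j\le n}m_j+\sum_{e\le n}\delta_e=m^*$ bits per file.

### B. Delivery Phase

For $i\in[n]$ and $s\le x_i$, we define a bit $Y_{i,s}(W)$ that user $K$ has cached for every file. If $\ell_e\ge s$ for all $e>i$, then $u_{i,s}$ is never popped, and we set $Y_{i,s}(W)=W[u_{i,s}]$. Otherwise, let $e>i$ be the first index with $\ell_e<s$. Then $s\le x_{e-1}$, and P2 allows us to set
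$$
Y_{i,s}(W)=C_{e,s}(W)=W[b_{e,s}]\oplus W[u_{i,s}].
$$
The server sends
$$
W_{d_i}[b_{j,s}]\oplus W_{d_j}[b_{i,s}],\qquad i<j\le n,\quad s\le m_i, \tag{5}
$$
$$
Y_{i,s}(W_{d_i})\oplus W_{d_K}[b_{i,s}],\qquad i\le n,\quad s\le x_i, \tag{6}
$$
$$
W_{d_i}[u_{i,s}],\qquad i\le n,\quad x_i<s\le\ell_i. \tag{7}
$$
By (2) with $\mathcal J=[n]$, the load is $R_0$.

Primary user $i$ obtains all positions $b_{j,s}$ with $s\le\min\{m_i,m_j\}$ from its cache and (5). From (6), it obtains $Y_{i,s}(W_{d_i})$. It can remove the term $W_{d_i}[b_{e,s}]$, if present, because $s\le m_i\le m_e$. Together with (7), it has all positions $u_{i,s}$, which completes its request by P1.

User $K$ cancels $Y_{i,s}(W_{d_i})$ from (6) and obtains the positions $b_{i,s}$ with $s\le x_i$. It still needs the $b_{e,s}$ with $\ell_e<s\le m_e$, and recovers them from (4) in decreasing order of $s$. Indeed, whenever the second term in (4) is present, P2 shows that it is a position $b_{j,s'}$ with $s'>m_{e-1}\ge s$, which is already known.

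**Example 1.** Let $\mathbf r=[8,8,11,11]$ and $\mathbf m=[2,3,3,6]$. Then $(\ell_1,\ell_2,\ell_3)=(2,0,3)$, $R_0=12$, and $m^*=6$. User 4 caches positions $9,10,11$ and
$$
W[b_{2,3}],\qquad W[b_{2,2}]\oplus W[b_{2,3}],\qquad W[b_{2,1}]\oplus W[b_{3,3}].
$$
The last parity has two uses. For the file requested by user 1, it cancels interference in (6). For the file requested by user 4, it yields position $b_{2,1}$ once $\mathcal B_3$ has been delivered.

## IV. Lower Bounds

We first bound the load of general schemes. The proof is given in Appendix A.

**Proposition 1.** *Given rates and cache sizes that satisfy (1),*
$$
\liminf_{N\to\infty}R_N^*\ge R_0+\frac{(m^*-m_K)^+}{2K-3}.
$$

Next, consider an uncoded placement. Let $\mathcal Z_k$ be the set of bits cached by user $k$, and let $\Omega_k$ consist of the first $r_kF$ bits of all descriptions. We write $\|\cdot\|$ for cardinality divided by $NF$, so $\|\mathcal Z_k\|\le m_k$ and $\|\Omega_k\|=r_k$. Only the finitely many intersection sizes of these sets matter below. By passing to a convergent subsequence, we drop vanishing terms, treat minimum loads as attained, and read set relations up to sets of size zero.

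A *tournament* $\tau$ declares, for each pair of users, which one precedes the other. It need not be transitive. Let $\mathcal P_k$ consist of user $k$ and the users that precede it, and define
$$
V(\tau)=\sum_{k=1}^K\Big\|\Omega_k\setminus\bigcup_{j\in\mathcal P_k}\mathcal Z_j\Big\|. \tag{8}
$$

**Proposition 2.** *Let $N\ge K$.*

*(a) A scheme with uncoded placement has $R\ge V(\tau)$ for every ordering $\tau$ of the users* [10], [11].

*(b) An XOR scheme has $R\ge V(\tau)$ for every tournament $\tau$.*

*Proof.* (a) Fix distinct demands. Give a receiver all description bits except, for each $k$, the bits of $W_{d_k}$ counted in the $k$th term of (8). The cache of user $k$ contains no withheld bit of user $k$ or of a later user. The receiver can therefore run the decoders in order and recover all withheld bits from the signal. Each description has entropy $(r_K-o(1))F$, so the conditional entropy of the withheld bits equals their number up to $o(F)$. Fano's inequality and averaging over the demands give the claim.

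(b) In a signal for $\mathcal T$, the bit for user $k$ is cached by the rest of $\mathcal T$. It is counted in the $k$th term only if no member of $\mathcal T$ precedes $k$. At most one member has this property, so each transmitted bit delivers at most one counted bit. ∎

**Corollary 1.** *Assume (1) and $N\ge K$. Suppose that an uncoded placement achieves load $R_0$, and let $z_j=\|\mathcal Z_j\cap\mathcal Z_K\|$. Then $\mathcal Z_1,\dots,\mathcal Z_n$ are disjoint with $\|\mathcal Z_j\|=m_j$, and $\mathcal Z_j\subset\Omega_i$ for all $i,j\in[n]$ with $m_j\le m_i$. Moreover,*
$$
z_j\ge\delta_j\quad(j\in[n]),\qquad m_K\ge(r_K-r_n)+\ell_n+\sum_{j=1}^n z_j. \tag{9}
$$

*Proof.* Order the primary users by nondecreasing cache size, breaking ties arbitrarily, and put user $K$ last. The term of primary user $i$ in (8) is at least $r_i-\sum_{j\in\mathcal P_i}m_j$, and these bounds sum to $R_0$. Hence all of them are equalities, which gives the claims on $\mathcal Z_1,\dots,\mathcal Z_n$.

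The term of user $K$ must be zero. Thus, this user caches all bits outside the primary caches, which gives the second inequality in (9). Finally, the ordering $([n]\setminus\{j\},K,j)$ gives $R_0\ge f([n]\setminus\{j\})+m_j-z_j$. By (2), we get $z_j\ge m_j-\ell_j$. ∎

Here and below, a set within an ordering is listed in increasing order.

## V. Optimal Cache Size

In this section, we first characterize the cache size at which user $K$ can be served at no extra load. We then compare it with the cache sizes needed by the restricted schemes.

**Theorem 1.** *Assume (1) and $r_1\le\dots\le r_K$. Then $\lim_{N\to\infty}R_N^*=R_0$ if and only if*
$$
m_K\ge m^*=r_K-\sum_{i=1}^{K-1}\min\{m_i,\ell_i\}.
$$

*Proof.* If $m_K\ge m^*$, Section III gives $R_N^*\le R_0$ for every $N$. Proposition 1 gives the matching bound, and a strictly larger bound if $m_K<m^*$. ∎

**Remark 1.** With $m_K=r_K$, user $K$ needs no delivery. Hence $R_0$ is also the optimal large-library load of the primary users alone.

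**Theorem 2.** *Assume (1) and $r_1\le\dots\le r_K$, and let $r_1,\dots,r_{K-1}$ take $L$ distinct values. For every $N\ge K$,*
$$
m^*\le m_N^{\rm u}\le m^\oplus\le\Big(2-\frac1L\Big)m^*. \tag{10}
$$
*Conversely, for every $L\ge1$ and $\epsilon>0$, there is such a system, with $K$ depending on $L$ and $\epsilon$, in which $m^*>0$ and*
$$
m_N^{\rm u}\ge\Big(2-\frac1L-\epsilon\Big)m^*\qquad\text{for all }N\ge K.
$$

*Proof.* The first inequality in (10) follows from (3) and (9), and the second follows from $R_N^{\rm u}\le R^\oplus$. The third inequality and the construction are given in Appendix B. ∎

In particular, there is no loss in this regime when the primary users have equal distortion requirements. The next theorem shows that, for two distortion levels, the restriction on the delivery alone can cause a loss approaching the full factor $3/2$.

**Theorem 3.** *For every $K\ge4$, there is a system with two distortion levels that satisfies (1) and has*
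$$
m_N^{\rm u}=m^*=2K-1\quad\text{for all }N\ge K,\qquad m^\oplus=3K-4.
$$
*The value $2K-1$ is attained by linear delivery with a placement allowed in O2.*

*Proof.* Let $c=K-2$, and take
$$
m_1=c,\quad m_2=\dots=m_n=c+1,\quad r_1=r_2=c(c+2),\quad r_3=\dots=r_K=(c+1)(c+2).
$$
Then $\ell_1=c$, $\ell_2=0$, and $\ell_j=c+2$ for $3\le j\le n$. Hence $m^*=2c+3=2K-1$.

*Linear delivery:* The primary users cache their blocks. User $K$ caches $\mathcal B_2$ and the $c+2$ positions $v_1,\dots,v_{c+2}$ outside the blocks. The server sends (5) and
$$
\begin{aligned}
&W_{d_1}[b_{j,c+1}]\oplus W_{d_K}[b_{1,j-1}],&&2\le j\le n,\\
&W_{d_j}[v_s]\oplus W_{d_K}[b_{j,s}],&&3\le j\le n,\ s\le c+1,\\
&W_{d_j}[v_{c+2}]\oplus W_{d_1}[b_{j,c+1}],&&3\le j\le n.
\end{aligned}
$$
These are $\sum_i\ell_i$ further signals, so the load is $R_0$. In each of them, the primary user that requests the first term has cached the second. User $K$ obtains $\mathcal B_3,\dots,\mathcal B_n$ from the second line. It knows $W_{d_1}[b_{j,c+1}]$ from its cache if $j=2$, and from the third line if $j\ge3$. It then obtains $\mathcal B_1$ from the first line. Together with (10), this gives $m_N^{\rm u}=m^*$.

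*XOR delivery:* If user $K$ also caches $b_{j,c+1}$ for $3\le j\le n$, the third line can be replaced by unicast signals. Thus $m^\oplus\le3c+2$.

Conversely, suppose that an XOR scheme has load $R_0$. By Corollary 1, the primary caches partition $\Omega_2=\Omega_1$. Order the primary users as $2,1,3,\dots,n$. Let user $K$ precede user 1 and follow all other primary users. This tournament has
$$
V(\tau)=R_0-(m_2-m_1)-\sum_{j=3}^n z_j+(m_1-z_1).
$$
Proposition 2(b) gives $z_1+\sum_{j=3}^n z_j\ge c-1$. Since $z_2\ge c+1$, (9) yields
$$
m_K\ge(c+2)+(c+1)+(c-1)=3K-4.\qquad∎
$$

## VI. Discussion and Numerical Results

The factors above concern the cache of one user at a fixed load. We now fix all cache sizes as in Example 1 and compare the loads. The differences are small, but each restriction causes a strict loss.

**Theorem 4.** *For $\mathbf r=[8,8,11,11]$, $\mathbf m=[2,3,3,6]$, and every $N\ge4$,*
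$$
R^\oplus=\frac{62}5,\qquad R_N^{\rm u}=\frac{61}5,\qquad R_N^*\le12.
$$
*The load $61/5$ is attained by linear delivery, and $\lim_{N\to\infty}R_N^*=12$.*

*Proof.* The claims on $R_N^*$ follow from Example 1 and Theorem 1.

*Lower bounds:* Let $\tau$ be the tournament with $\mathcal P_1=\{1,2,4\}$, $\mathcal P_2=\{2,3\}$, $\mathcal P_3=\{1,3\}$, and $\mathcal P_4=\{2,3,4\}$. Define
$$
\begin{aligned}
\Phi&=2V(1,3,4,2)+2V(1,3,2,4)+V(2,4,1,3)+11\|\mathcal Z_1\|+3\|\mathcal Z_2\|+6\|\mathcal Z_3\|+2\|\mathcal Z_4\|,\\
\Psi&=2V(1,3,4,2)+V(1,2,3,4)+2V(\tau)+9\|\mathcal Z_1\|+4\|\mathcal Z_2\|+7\|\mathcal Z_3\|+2\|\mathcal Z_4\|.
\end{aligned}
$$
The base layer has size 8 and is requested by all users. The refinement has size 3 and is requested by users 3 and 4. A bit cached by exactly the users in $\mathcal S$ has the following coefficients.

| $\mathcal S$ | $\emptyset$ | 1 | 2 | 3 | 4 | 12 | 13 | 14 | 23 | 24 | 34 | 234 |
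|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\Phi$, base | 20 | 13 | 13 | 13 | 13 | 14 | 19 | 14 | 13 | 13 | 13 | 15 |
| $\Phi$, refinement | 10 | 12 | 9 | 7 | 6 | 14 | 18 | 13 | 9 | 9 | 8 | 11 |
| $\Psi$, base | 20 | 13 | 13 | 13 | 13 | 13 | 16 | 13 | 14 | 13 | 13 | 16 |
| $\Psi$, refinement | 10 | 11 | 10 | 7 | 7 | 13 | 16 | 11 | 11 | 10 | 9 | 13 |

For the four remaining sets, the cache terms alone contribute at least 15. Therefore $\Phi\ge13\cdot8+6\cdot3=122$ and $\Psi\ge13\cdot8+7\cdot3=125$. Proposition 2 gives $\Phi\le5R+61$ under uncoded placement and $\Psi\le5R+63$ for XOR schemes. Both lower bounds follow.

For achievability, we use packets of size $1/5$. Let $a_{\mathcal S}$ be the number of base packets cached by exactly the users in $\mathcal S$. The symbol $k_{\mathcal S}$ denotes a packet of either layer that is requested by user $k$ and cached by exactly $\mathcal S$. Each occurrence in the displayed lists denotes a new packet.

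*Load $61/5$:* Take $a_1=10$, $a_3=a_{24}=13$, and $a_2=a_4=a_{23}=a_{34}=1$. User 4 caches all 15 refinement packets. The server sends the 55 signals
$$
\begin{gathered}
1_2\oplus2_1,\quad 1_{23}\oplus2_1,\quad 8\times(1_{24}\oplus2_1),\quad 10\times(1_3\oplus3_1),\\
1_4\oplus4_1,\quad 1_{34}\oplus4_1,\quad 5\times(1_{24}\oplus4_1),\quad 2_3\oplus3_2,\quad 12\times(2_3\oplus3_{24}),\\
2_4\oplus4_2,\quad 13\times(3_4\oplus4_3),\quad 2_{34}\oplus3_{24}\oplus4_{23}.
\end{gathered}
$$
Three triples $(1_3,3_4,4_1)$ remain. Each is delivered by the two signals $1_3\oplus4_1$ and $1_3\oplus3_4$, which use the same packet $1_3$. User 4 decodes by adding them. The total is 61 packets.

*Load $62/5$:* Take $a_1=7$, $a_3=14$, $a_{24}=12$, $a_2=a_4=a_{14}=2$, and $a_{12}=1$. User 3 caches one refinement packet and user 4 caches the other 14. The server sends the 62 XOR signals
$$
\begin{gathered}
1_{24}\oplus2_{14}\oplus4_{12},\quad 1_{24}\oplus2_{14},\quad 2\times(1_2\oplus2_1),\quad 5\times(1_{24}\oplus2_1),\\
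2\times(1_4\oplus4_1),\quad 5\times(1_{24}\oplus4_1),\quad 7\times(1_3\oplus3_1),\quad 1_3\oplus3_{12},\quad 2\times(1_3\oplus3_{14}),\\
4\times(1_3),\quad 2\times(2_4\oplus4_2),\quad 2\times(2_3\oplus3_2),\quad 12\times(2_3\oplus3_{24}),\quad 15\times(3_4\oplus4_3),\quad 3_4.
\end{gathered}
$$
In both schemes, the users cache $10,15,15,30$ packets per file, and every missing packet is delivered. ∎

## VII. Conclusion

We have studied the admission of one more user to a caching system with heterogeneous distortion requirements. For small, ordered primary caches and a new user with the largest target rate, we have found the exact cache size that leaves the large-library load unchanged. With $L$ distortion levels, the worst-case cost of uncoded placement of the layers, and of the program in [3], is a factor of $2-1/L$ in this cache size. We have also shown that linear delivery can improve on that program without coding the caches. The exact load for $m_K<m^*$ remains open. So does the optimum for finite libraries, where coding across files gives further gains [5], [6].

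## Appendix A: Proof of Proposition 1

Consider a general scheme with load $R$. Let $\mathbf d=(d_1,\dots,d_n)$ be a uniformly random vector of distinct demands, and let $W_{\mathbf d}$ denote the corresponding files. For each of the $N-n$ remaining indices $d$, let $X^{(d)}$ be the signal sent when user $K$ requests file $d$. Let $\mathbf X$ be the collection of these signals. Define
$$
h(Y)=\frac{\mathbb E_{\mathbf d}\,H(Y\mid W_{\mathbf d})}{(N-n)F},\qquad \phi(\mathcal U)=h(\mathbf X,Z_{\mathcal U}).
$$
The function $\phi$ is submodular. We use $\lesssim$ for inequality up to terms that vanish as $F\to\infty$ and then $N\to\infty$. In particular, $h(Z_k)\lesssim m_k$. The rate-distortion converse gives
$$
I(W_{d_k};X,Z_k)\ge(r_k-o(1))F \tag{11}
$$
for every user $k$, every demand vector, and its signal $X$.

**Lemma 1.** *For every $\mathcal U\subset[n]$,*
$$
\sum_{i\in\mathcal U}\big(r_i-h(Z_{\mathcal U\cap[i]})\big)+\phi(\mathcal U)-h(Z_{\mathcal U})\lesssim R.
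$$

*Proof.* Fix $\mathbf d$ and $d$, and write $X=X^{(d)}$. For $i\in\mathcal U$, let $T_i=Z_{\mathcal U\cap[i]}$, and let $A_i$ be the files requested by the users in $\mathcal U\cap[i-1]$. Then
$$
H(X\mid Z_{\mathcal U\cap[i-1]},A_i)\ge I(W_{d_i};X\mid T_i,A_i)+H(X\mid T_i,A_i,W_{d_i}).
$$
By (11) and the independence of the files, the mutual information is at least $(r_i-o(1))F-I(W_{d_i};T_i\mid A_i)$. Telescoping gives
$$
RF+o(F)\ge\sum_{i\in\mathcal U}\big(r_iF-I(W_{d_i};T_i\mid A_i)\big)+H(X^{(d)}\mid Z_{\mathcal U},W_{\mathbf d}). \tag{12}
$$

Now average over $\mathbf d$ and over a uniform remaining index $d$. Given the indices of $A_i$, the indices $d_i$ and $d$ have the same distribution, and $T_i$ does not depend on the demands. Hence
$$
\mathbb E\,I(W_{d_i};T_i\mid A_i)=\mathbb E\,I(W_d;T_i\mid A_i)\le\mathbb E\,I(W_d;T_i\mid W_{\mathbf d})\le F\,h(T_i).
$$
Both inequalities use the independence of the files. By subadditivity over $d$, the average of the last term in (12) is at least $F(\phi(\mathcal U)-h(Z_{\mathcal U}))$. ∎

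Let $\Delta=R-R_0$ and $M=\sum_{j\le n}m_j$. Apply Lemma 1 with $\mathcal U=[n]$, and bound $h(Z_{[i]})$ by $\sum_{j\le i}m_j$ for $i<n$. We get
$$
\big(M-h(Z_{[n]})\big)+\big(\phi([n])-h(Z_{[n]})\big)\lesssim\Delta.
$$
Both terms on the left are $\gtrsim0$. Thus $\Delta\gtrsim0$ and
$$
M-\Delta\lesssim\phi([n])\lesssim M+\Delta. \tag{13}
$$
Lemma 1 with $\mathcal U=[n]\setminus\{i\}$, together with (2), gives
$$
\phi([n]\setminus\{i\})\lesssim M-m_i+\ell_i+\Delta. \tag{14}
$$

Let $\mathcal J=\{i\in[n]:\ell_i<m_i\}$. By submodularity, (13), and (14),
$$
\begin{aligned}
h(\mathbf X)\le\phi([n]\setminus\mathcal J)&\le\sum_{i\in\mathcal J}\phi([n]\setminus\{i\})-(|\mathcal J|-1)\,\phi([n])\\
&\lesssim M-\sum_{i=1}^n\delta_i+\max\{1,2|\mathcal J|-1\}\,\Delta\\
&\lesssim\sum_{i=1}^n x_i+(2K-3)\Delta.
\end{aligned}
$$
The upper bound in (13) is needed only when $\mathcal J$ is empty.

Finally, by independence and (11),
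$$
H(\mathbf X,Z_K\mid W_{\mathbf d})\ge\sum_d I(W_d;X^{(d)},Z_K)\ge(N-n)(r_K-o(1))F.
$$
Therefore $r_K\lesssim m_K+h(\mathbf X)$, which gives $m^*-m_K\lesssim(2K-3)\Delta$. Together with $\Delta\gtrsim0$, this proves the proposition. ∎

## Appendix B: Proof of Theorem 2

### A. The Upper Bound

We use the labels and the primary caches of Section III. Call a position *marked* if it equals $u_{i,s}$ for some $i$ and some $s\le x_i$. User $K$ caches all positions outside the blocks and all marked positions. It caches further positions of each $\mathcal B_j$ until at most $x_j$ of them are missing.

The server sends (5) and the bits $W_{d_i}[u_{i,s}]$ for $s\le\ell_i$. To the $s$th of these bits, it adds the bit of $W_{d_K}$ in the $s$th missing position of $\mathcal B_i$, if there is one. This is an XOR scheme with load $R_0$. If $\mathcal B_j$ contains $p_j$ marked positions, the cache size of user $K$ is
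$$
(r_K-r_n)+\ell_n+\sum_{j=1}^n\max\{p_j,\delta_j\}. \tag{15}
$$

Group the steps into $L$ *stages* according to the value of $r_i$. In a stage, all pushes occur before the first pop. Hence the positions popped in one stage come from distinct heights, and $\ell_i$ is nonincreasing within the stage. A marked position popped in step $e$ has height in $(\ell_e,m_e]$. It follows that, from the start of the stage of step $j$ up to the end of step $j$, at most $(m_j-\ell_j)^+=\delta_j$ marked positions are popped.

Let $E$ be the sum of $\delta_j$ over the last steps $j$ of the first $L-1$ stages. At most $E$ marked positions are popped before the last stage. Since $\mathcal B_j$ is complete after step $j$, it contains at most $\delta_j$ marked positions popped in the last stage. Thus (15) is at most $m^*+E$.

By (3), we have $m^*\ge\ell_n+\delta_n+E\ge m_n+E$. Since every $\delta_j\le m_n$,
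$$
E\le(L-1)m_n\le(L-1)(m^*-E).
$$
This gives $E\le(1-1/L)m^*$, and hence $m^\oplus\le(2-1/L)m^*$.

### B. The Factor Is Sharp

Fix $L$, and let $t$ be a large integer. The primary users are, in order,
$$
\mathcal G_1,\ k_1,\ \mathcal G_2,\ k_2,\ \dots,\ k_{L-1},\ \mathcal G_L,
$$
where $\mathcal G_g$ is a group of $n_g=t^{2(L+1-g)}$ users and $k_g$ is a single user. For $g<L$, let $\nu_g$ be the number of primary users after $\mathcal G_g$. Set $\mu_1=1$ and $\mu_{g+1}=\mu_g(1+1/\nu_g)$. As $t\to\infty$, we have $\nu_g/n_{g+1}\to1$ and $\mu_g\to1$.

The users in $\mathcal G_g$ have cache size $\mu_g$, and user $k_g$ has cache size $\mu_{g+1}$. For $g<L$, the users in $\mathcal G_g\cup\{k_g\}$ have rate $\sum_{j\le n}\min\{m_j,\mu_{g+1}\}$. The users in $\mathcal G_L$ and user $K$ have rate $\mu_L+\sum_{j\le n}m_j$. These are $L$ increasing rates, and
$$
\ell_i=m_i=\mu_g\quad(i\in\mathcal G_g),\qquad \ell_{k_g}=0.
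$$
Thus (1) holds, and $m^*=\mu_L+\sum_{g<L}\mu_{g+1}\to L$.

Suppose that an uncoded placement achieves $R_0$ for some $N\ge K$. We show that $m_K\ge2L-1-o(1)$, so we may assume $m_K\le2L$. Fix $g<L$, and let $\mathcal A$ consist of the $t$ users of $\mathcal G_g$ with the smallest $z_i$. By (9),
$$
\sum_{i\in\mathcal A}z_i\le\frac{2Lt}{n_g}. \tag{16}
$$

Take $j\in\mathcal G_{g+1}$ and $\mathcal J=\mathcal A\cup\{j\}$. By Corollary 1, the caches of the users in $\mathcal J$ lie in $\Omega_{k_g}$, which equals $\Omega_i$ for every $i\in\mathcal A$. Proposition 2(a), with the ordering $([n]\setminus\mathcal J,K,\mathcal J)$, therefore gives
$$
R_0\ge f([n]\setminus\mathcal J)+\sum_{i\in\mathcal J}(m_i-z_i)+\sum_{i,i'\in\mathcal J:\ i<i'}(m_{i'}-z_{i'}).
$$
Each $z_i$ occurs at most $t+1$ times. Using (2) and $\ell_i=m_i$ on $\mathcal J$, we obtain
$$
(t+1)\sum_{i\in\mathcal J}z_i\ge\sum_{i,i'\in\mathcal J:\ i<i'}(m_{i'}-m_i)=t(\mu_{g+1}-\mu_g)\ge\frac t{\nu_g}.
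$$
We divide by $t+1$, subtract (16), and sum over $j\in\mathcal G_{g+1}$. Since $n_{g+1}/n_g=t^{-2}$,
$$
\sum_{j\in\mathcal G_{g+1}}z_j\ge\frac{t\,n_{g+1}}{(t+1)\nu_g}-\frac{2L}t=1-o(1).
$$

This holds for each of the groups $\mathcal G_2,\dots,\mathcal G_L$. In addition, $z_{k_g}\ge\delta_{k_g}\ge1$ for each $g<L$, and $\ell_n\ge1$. By (9),
$$
m_K\ge1+(L-1)+(L-1)(1-o(1)).
$$
The error term depends only on $L$ and $t$, and not on $N$. Dividing by $m^*\to L$ completes the proof. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] Q. Yang and D. Gündüz, "Coded caching and content delivery with heterogeneous distortion requirements," *IEEE Trans. Inf. Theory*, vol. 64, no. 6, 2018.

[3] A. M. Ibrahim, A. A. Zewail, and A. Yener, "On coded caching with heterogeneous distortion requirements," in *Proc. ITA*, 2018, arXiv:1802.10073.

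[4] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Coded caching for heterogeneous systems: An optimization perspective," arXiv:1810.08187, 2018.

[5] D. Cao, D. Zhang, P. Chen, N. Liu, W. Kang, and D. Gündüz, "Coded caching with heterogeneous cache sizes and link qualities: The two-user case," arXiv:1802.02706, 2018.

[6] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Benefits of coded placement for networks with heterogeneous cache sizes," arXiv:1811.04067, 2018.

[7] Y. Ma and D. Tuninetti, "On coded caching systems with offline users," in *Proc. IEEE ISIT*, 2022.

[8] F. Brunero and P. Elia, "Unselfish coded caching can yield unbounded gains over symmetrically selfish caching," arXiv:2109.04807, 2021.

[9] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563, 2017.

[10] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," arXiv:1511.02256, 2015.

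[11] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[12] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," in *Proc. IEEE INFOCOM*, 1998.

[13] W. H. R. Equitz and T. M. Cover, "Successive refinement of information," *IEEE Trans. Inf. Theory*, vol. 37, no. 2, 1991.
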